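# O(k) types of individual dynamics suffice to control any connected bidirectional network of maximum degree k from one node

Claude

*Autonomous unpublished manuscript*

**Abstract.** A connected bidirectional network can be steered from one node if every node has its own free dynamical parameter. When a few types of individual dynamics are scattered at random, the number of inputs required can instead be proportional to the network size. Here we prove that a few well-placed types are enough. Every connected bidirectional network of maximum degree $k$ admits a placement of at most $80k$ types with the following property. For any nonzero link weights, including identical ones, and for almost all values of one parameter per type, the linear system is controllable from each single node. The placement is computed from the topology alone in polynomial time, and it also serves scalar-coupled units of arbitrary, mixed orders. The bound is independent of the network size and is optimal in the worst case up to a constant factor. The result follows from an irreducibility theorem for the characteristic polynomial that holds for every choice of nonzero link weights.

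---

A linear system $\dot{\mathbf x}=\Phi\mathbf x+B\mathbf u$ with $N$ states is controllable when its inputs can move it between any two states. This happens exactly when $[B,\Phi B,\dots,\Phi^{N-1}B]$ has rank $N$ [1]. For a network, one asks for the least number $N_{\rm D}$ of independent inputs that achieves this. If all nonzero parameters are independent, structural control theory reduces the question to a maximum matching [2,3]. For given parameters, $N_{\rm D}$ is the largest geometric multiplicity of an eigenvalue of $\Phi$ [4].

Individual dynamics changes the answer drastically. Cowan *et al.* [5] stressed that independent self-dynamics at all nodes gives $N_{\rm D}=1$. Zhao, Wang, Liu and Slotine [6] argued that real networks consist of repeated units. They studied $N_{\rm s}$ types of units distributed at random over networks with generic link weights. They found that $N_{\rm D}$ is smallest at equal densities and decreases with $N_{\rm s}$, reaching 1 at $N_{\rm s}=N$. They proposed optimizing control by changing the units while keeping the links, and they left open the effect of dependent parameters on arbitrary networks. This raises a basic question: if the links are given and cannot be tuned, how many types are needed for control from one node?

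The closest general results we know use a number of free parameters that grows with $N$. Poignard, Pereira and Pade [7] obtain simple spectrum and nowhere-vanishing eigenvectors for Laplacians by perturbing all link weights. Lindblad and Guerrero [8] do so with an independent potential at each node, and they classify the successful two-valued potentials on cycles of prime length. It is also known that $k+1$ colors can break every automorphism of a connected graph of maximum degree $k$ [9]. Breaking automorphisms is not enough, however, because uncontrollable modes also arise from algebraic coincidences among the weights.

We show that, in a connected bidirectional network, $O(k)$ types remove all such coincidences, however large the network and however dependent its link weights.

Let $G=(V,E)$ be a connected simple graph with $N\ge2$ nodes and maximum degree $k$. A matrix $A$ is *supported on* $G$ if, for $v\ne z$, we have $a_{vz}\neq0$ exactly when $vz\in E$. Each link thus acts in both directions. Its two weights may differ in size and sign, and the diagonal of $A$ is unrestricted. Adjacency and Laplacian matrices are examples. A *placement* is a map $c:V\to\{1,\dots,N_{\rm s}\}$.

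We begin with first-order units. Type $i$ contributes a self-loop of weight $\theta_i$, so that

$$
\dot{\mathbf x}=\Phi\mathbf x+B\mathbf u,\qquad \Phi=\Lambda+A,\qquad \Lambda=\operatorname{diag}(\theta_{c(v)})_{v\in V}. \tag{1}
$$

Control *from node* $v$ means that $B$ is the unit vector $\mathbf e_v$. This is stronger than $N_{\rm D}=1$, which allows one signal to be wired to many nodes.

**Theorem 1.** *Every connected graph $G$ of maximum degree $k\geq 1$ has a placement with $N_{\rm s}\le80k$, computable from $G$ in polynomial time, with the following property. For every real $A$ supported on $G$, and all $\theta$ outside a proper algebraic subset of $\mathbb R^{N_{\rm s}}$, the matrix $\Phi$ has simple spectrum and system (1) is controllable and observable from each node.*

The exceptional set of $\theta$ depends on $A$, but the placement does not. If the entries of $A$ are algebraic numbers, any algebraically independent values of the $\theta_i$ work (see Supplemental Material (SM) Sec. 1). Hence one fixed list of $80k$ self-loop weights serves all connected unweighted networks of maximum degree $k$.

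Theorem 1 follows from an algebraic statement that has no exceptional set. Assign a variable $y_i$ to each type and put

$$
p(y)=\det\big(\operatorname{diag}(y_{c(v)})-A\big). \tag{2}
$$

**Theorem 2.** *Every connected graph $G$ of maximum degree $k\geq 1$ has a placement with $N_{\rm s}\le 80k$, computable from $G$ in polynomial time, such that $p$ is irreducible over $\mathbb C$ for every complex $A$ supported on $G$.*

With one variable per node, irreducibility is classical [10]; see [11] for a periodic counterpart with generic parameters. With boundedly many variables, it does not suffice to give nearby nodes different types. On a long ring with identical links, a repeating pattern of types makes $p$ factor, whatever the length of the pattern.

Our placement uses a global mechanism. We select well-separated paths that point toward a root, so that each one, except the path through the root, ends close to a longer one. Sending chosen variables to infinity deletes the nodes of those types. It leaves simple pieces whose polynomials are irreducible for all weights (SM Secs. 2 and 3). A factor of $p$ that contains one path is then forced to contain ever longer paths, until it reaches the root. The root has a type of its own, so only one factor can do this (SM Sec. 4). Path lengths thus carry the unbounded information that a bounded list of types cannot.

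Simple examples show that the order of the bound, the deliberate placement and the two-way links all matter (SM Sec. 5).

**Proposition 3.** *Consider system (1), where $A$ has zero diagonal and arbitrary nonzero link weights, and $\theta$ is arbitrary.*

*(a) For each $k\ge4$ there are arbitrarily large trees of maximum degree $k$ on which every placement has*

$$
N_{\rm D}\ge\frac{k-2-N_{\rm s}}{(k-1)N_{\rm s}}\,N .
$$

*(b) On these trees with $k=4$, types drawn independently from any distribution give $\mathbb E N_{\rm D}\ge N/(3N_{\rm s}^2)$.*

*(c) There are arbitrarily large strongly connected directed networks, with in- and out-degrees at most 2, on which $N_{\rm D}=1$ requires $N_{\rm s}=\Omega(N/\log N)$.*

Thus, for optimally placed types, the worst-case value of $N_{\rm D}$ drops from a positive fraction of $N$ at $N_{\rm s}\le k-3$ to 1 at $N_{\rm s}=80k$. Part (b) shows that the densities alone do not determine controllability. On the same tree, with the same densities, a designed placement needs one driver node while a random one needs order $N$ inputs on average.

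We next turn to high-order individual dynamics. Give type $i$ any real monic polynomial $\chi_i$ of degree $d_i\ge1$, and consider

$$
\chi_{c(v)}\!\left(\frac{d}{dt}\right)x_v=\theta_{c(v)}x_v+\sum_z a_{vz}x_z . \tag{3}
$$

The state consists of each $x_v$ and its first $d_{c(v)}-1$ derivatives. The orders may differ between types, and only one coefficient per type is varied.

**Theorem 4.** *Use the placement of Theorem 2. Fix a real $A$ supported on $G$ and any polynomials $\chi_i$ as above. For all real $\theta$ outside a proper algebraic subset, the state matrix of (3) has simple spectrum, and the system is controllable and observable from each single state variable.*

Theorem 1 also has a local nonlinear consequence. Let $F$ be continuously differentiable, with $F(\mathbf x^*)=0$ and with Jacobian at $\mathbf x^*$ supported on $G$. A system whose linearization at an equilibrium is controllable is locally controllable there [12]. Hence, for almost all $\theta$, the system $\dot{\mathbf x}=F(\mathbf x)+\Lambda(\mathbf x-\mathbf x^*)+\mathbf e_v\mathbf u$ is locally controllable at $\mathbf x^*$ for every node $v$.

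In summary, the diversity needed to control a connected bidirectional network from one node is bounded in terms of its maximum degree alone. No dependency among the link weights can defeat the placement.

Several questions remain. We have not determined the best constant, and we do not know whether $k+1$ types always suffice, as they do for breaking automorphisms. It would be useful to identify the directed networks that admit a size-independent bound. Finally, our results concern exact controllability and give no bound on control energy.

---

# Supplemental Material

In Secs. 1–4, $A$ is any complex matrix supported on $G$. For $U\subseteq V$, let $M_U$ be the principal submatrix of $\operatorname{diag}(y_{c(v)})-A$ on $U$. Put $p_U=\det M_U$ and $p_\emptyset=1$.

We identify a set of nodes with the subgraph it induces, so $p_U$ is the product of the polynomials of the components of $U$. Two disjoint sets are *adjacent* if a link joins them. A polynomial *involves* type $i$ if it has positive degree in $y_i$.

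## 1. From irreducibility to controllability

**Lemma 1.** *Suppose $p_U$ is irreducible. Let $\Phi(\theta)$ be the state matrix of system (3) on the subnetwork $U$, and let $n$ be its size.*

*(a) The discriminant of the characteristic polynomial of $\Phi$ is a nonzero polynomial in $\theta$. So is $\det[b,\Phi b,\dots,\Phi^{n-1}b]$ for every nonzero $b\in\mathbb C^n$, and likewise with $\Phi^{\rm T}$ in place of $\Phi$.*

*(b) For all nonzero $b,b'\in\mathbb C^U$, the polynomial $b'^{\rm T}\operatorname{adj}(M_U)\,b$ is nonzero.*

*Proof.* Eliminating the derivative coordinates gives

$$
\det(\lambda I-\Phi)=p_U\big(\chi_1(\lambda)-\theta_1,\dots,\chi_{N_{\rm s}}(\lambda)-\theta_{N_{\rm s}}\big).
$$

The substitution $y_i=\chi_i(\lambda)-\theta_i$ is a ring isomorphism from $\mathbb C[\lambda,y]$ to $\mathbb C[\lambda,\theta]$. So the characteristic polynomial is irreducible in $\mathbb C[\lambda,\theta]$. By Gauss's lemma it is irreducible over the field $\mathbb C(\theta)$, and its discriminant is therefore nonzero.

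A nonzero proper $\Phi$-invariant subspace of $\mathbb C(\theta)^n$ would factor the characteristic polynomial. Hence $b,\Phi b,\dots,\Phi^{n-1}b$ span $\mathbb C(\theta)^n$. The same argument applies to $\Phi^{\rm T}$, which proves (a).

For (b), take every $\chi_i(\lambda)=\lambda$, so that $M_U$ becomes $\lambda I-\Phi$. By (a), some coefficient of the series

$$
b'^{\rm T}(\lambda I-\Phi)^{-1}b=\sum_{j\ge0}b'^{\rm T}\Phi^jb\,\lambda^{-j-1}
$$

is nonzero. ∎

*Theorem 2 implies Theorems 1 and 4.* Take $U=V$. Multiply the discriminant by the determinants in (a), for all unit vectors $b$ and for both $\Phi$ and $\Phi^{\rm T}$. The zero set of this nonzero polynomial is the exceptional set. In system (1), if $A$ has algebraic entries, the polynomial has algebraic coefficients. It then cannot vanish at algebraically independent $\theta_i$. ∎

## 2. Restriction and irreducibility criteria

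Write $\deg_i f$ for the degree of $f$ in $y_i$. Call a nonzero polynomial $f$ *full* if the monomial $\prod_i y_i^{\deg_i f}$ occurs in it. Every $p_U$ is full, and this monomial has coefficient 1.

Every factor of a full polynomial is full. Indeed, the total degree of $f$ is at most $\sum_i\deg_i f$, with equality exactly when $f$ is full, and both quantities are additive under multiplication. We normalize all factors so that the top monomial has coefficient 1.

Let $f$ be full and let $J$ be a set of types. View $f$ as a polynomial in the variables outside $J$. Its *restriction* $f^J$ is the coefficient of $\prod_{i\notin J}y_i^{\deg_i f}$. This is the familiar operation of taking a leading form, and it corresponds to sending the variables outside $J$ to infinity.

The polynomial $f^J$ is full, and $\deg_i f^J=\deg_i f$ for $i\in J$. Moreover,

$$
(fh)^J=f^Jh^J,\qquad (f^{J'})^J=f^J\ \ (J\subseteq J'),\qquad p_U^J=p_{U\cap c^{-1}(J)}. \tag{S1}
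$$

The first two identities follow by comparing top coefficients. The third holds because the top power of the variables outside $J$ arises only by choosing the diagonal variable at every node whose type is outside $J$.

For an induced path $v_1,\dots,v_n$, put $D_j=p_{\{v_j,\dots,v_n\}}$ and $D_{n+1}=1$. For $j<n$,

$$
D_j=(y_{c(v_j)}-a_{v_jv_j})D_{j+1}-a_{v_jv_{j+1}}a_{v_{j+1}v_j}D_{j+2}.
$$

The last coefficient is nonzero, so a common zero of $D_1$ and $D_2$ would be a zero of $D_{n+1}=1$. Thus

$$
D_1\text{ and }D_2\text{ have no common zero.} \tag{S2}
$$

**Lemma 2.** *Let $U$ be connected, and let $v\in U$ have a type that occurs nowhere else in $U$. Then $p_U$ is irreducible in each of the following cases:*

*(a) $U$ is a path and $v$ is an end of it.*

*(b) The components of $U\setminus\{v\}$ have pairwise distinct irreducible polynomials.*

*Proof.* The polynomial $p_U$ has degree one in $y_{c(v)}$, with leading coefficient $p_{U\setminus\{v\}}$. If it is reducible, it has an irreducible factor free of $y_{c(v)}$. This factor also divides $p_{U\setminus\{v\}}$. In case (a), that contradicts (S2).

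In case (b), the factor is $p_C$ for some component $C$ of $U\setminus\{v\}$. The Schur complement formula gives

$$
p_U=(y_{c(v)}-a_{vv})\prod_Cp_C-\sum_C r_C\prod_{C'\ne C}p_{C'},\qquad r_C=A_{vC}\operatorname{adj}(M_C)A_{Cv}.
$$

The component polynomials are distinct and irreducible, so $p_C$ must divide $r_C$. But $r_C\ne0$ by Lemma 1(b), and its total degree is less than $|C|$. ∎

**Lemma 3.** *Let $U=S\sqcup L$, where no type occurs in both parts, and order the types of $S$ totally. Assume that:*

1. *each component of $L$ is a path, and one end $w$ of it, its foot, is its only node adjacent to $S$;*
2. *among the neighbors in $S$ of each foot $w$, exactly one, $g(w)$, has least type;*
3. *the map $g$ is injective on the set $W$ of feet.*

*Then every nonconstant factor of $p_U$ involves a type of $S$.*

*Proof.* Let $L_w$ be the path with foot $w$. Put $\alpha_w=p_{L_w}$ and $\beta_w=p_{L_w\setminus\{w\}}$. Eliminate $L\setminus W$ by a Schur complement, and multiply row $w$ by $\beta_w$. This gives the polynomial identity

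$$
p_U=\det\begin{pmatrix}M_S&-A_{SW}\\-\operatorname{diag}(\beta_w)A_{WS}&\operatorname{diag}(\alpha_w)\end{pmatrix}. \tag{S3}
$$

Suppose a nonconstant factor involves only types of $L$. Fix the variables of $L$ at a zero of that factor. Then (S3) vanishes identically in the variables of $S$. Let $I=\{w\in W:\alpha_w=0\}$. By (S2), $\beta_w\ne0$ for $w\in I$.

Number the types of $S$ as $1,2,\dots$ in increasing order, and substitute $y_j=\tau^j$. Consider a permutation $\varphi$ that contributes a nonzero term to (S3). The degree of this term in $\tau$ is $\sum_{z\in S}c(z)$ minus the *cost* of $\varphi$, defined as the sum of $c(z)$ over the nodes $z\in S$ that $\varphi$ moves.

For $w\in I$, both $\varphi(w)$ and $\varphi^{-1}(w)$ must be neighbors of $w$ in $S$. Hence

$$
\text{cost}(\varphi)\ \ge\ \sum_{w\in I}c(\varphi(w))\ \ge\ \sum_{w\in I}c(g(w)),
$$

and the same inequalities hold with $\varphi^{-1}$ in the middle sum. Equality throughout forces $\varphi(w)=\varphi^{-1}(w)=g(w)$ for all $w\in I$. It also forces every other node of $S$ to be fixed. The remaining feet are then fixed too, because the lower right block is diagonal.

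This permutation exists because $g$ is injective, and its term is nonzero. It is therefore the unique term of highest degree in $\tau$. So (S3) does not vanish identically, a contradiction. ∎

## 3. Construction of the placement

Nothing in this section depends on $A$.

### 3.1 Stems

Fix a root and a breadth-first search tree with parent map $\pi$. The *depth* of a node is its distance from the root. A *ray* is a sequence $v,\pi(v),\dots,\pi^j(v)$ with $j\ge1$. Its *head* is its node of least depth, and its *second node* is the next one along the ray. Depths of adjacent nodes differ by at most one, so every ray is an induced path.

Repeatedly select a longest ray among those at distance at least 3 in $G$ from all rays already selected, until none is left. Call the selected rays *stems*. Their sizes are nonincreasing in the order of selection, and the first stem $P_0$ has the root as its head.

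Distinct stems are not adjacent, and no node is adjacent to two stems. Every node is within distance 3 of a stem, because for $v$ other than the root the ray $\{v,\pi(v)\}$ is within distance 2 of one.

For a stem $P\ne P_0$, let $u_P$ be the parent of its head. We claim that

$$
u_P\text{ is at distance exactly 2 from a stem }Q_P\text{ with }|Q_P|>|P|. \tag{S4}
$$

Consider the moment just before the first stem of size $|P|$ is selected. All stems selected so far are longer than $P$. The ray $P\cup\{u_P\}$ is also longer than $P$, so it must be unavailable. It is therefore within distance 2 of one of those stems. Since $P$ is at distance at least 3 from that stem, (S4) follows.

Choose a node $w_P$ adjacent to both $u_P$ and $Q_P$. Neither $u_P$ nor $w_P$ lies in a stem. The only stem node adjacent to $u_P$ is the head of $P$, and the only stem adjacent to $w_P$ is $Q_P$. In particular, the nodes $u_P$ are distinct.

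### 3.2 Necks and targets

Consider each node $w$ that equals $w_P$ for some $P$ but equals $u_{P'}$ for no $P'$. Choose one longest stem $P$ with $w_P=w$, and call it *primary*. Its *neck* is $K_P=\{u_P,w_P\}$, and its *target* is $Q_P$.

Every other stem $P\ne P_0$ is *secondary*, with neck $K_P=\{u_P\}$. The stem $P_0$ has no neck. The necks are pairwise disjoint, and together they contain all the nodes $w_P$. The target of a secondary stem $P$ is the stem $T$ whose neck contains $w_P$, so $K_P$ is adjacent to $K_T$. There are two possibilities for $T$:

- $T$ is primary and $w_T=w_P$, in which case $|T|\ge|P|$.
- $w_P=u_T$, in which case $T=Q_P$ and $|T|>|P|$.

Define the *rank* of a stem $P$ as $2|P|+1$ if $P$ is primary, and as $2|P|$ otherwise. In all cases,

$$
\text{the target of a stem has larger rank than the stem.} \tag{S5}
$$

We may therefore assign *parities* $\sigma(P)\in\{0,1\}$ in order of decreasing rank. Set $\sigma(P_0)=0$. Give a primary stem the parity opposite to that of its target, and a secondary stem the same parity as its target. A neck has the parity of its stem.

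For each $P\ne P_0$, the set $P\cup K_P$ is an induced path with one end in $K_P$. We also record the following fact.

**(N)** A neck is adjacent to its own stem and to no other stem of the same parity. A secondary neck is adjacent to no further stem. A primary neck $K_P$ is adjacent to exactly one further stem, its target, and only through $w_P$.

### 3.3 Roles and labels

A type will be a pair (role, label). The roles are as follows.

- A node of a stem of parity $\sigma$ has role $(\text{head},\sigma)$ or $(\text{second},\sigma)$ if it is the head or the second node. Otherwise its role is $(\text{tail},\sigma,\text{depth mod }3)$.
- The nodes $u_P$ and, for primary $P$, $w_P$ of a neck of parity $\sigma$ have roles $(u,\sigma)$ and $(w,\sigma)$.
- Every other node is *free*. Its role is its distance from the union of the stems, which is 1, 2 or 3.

Order the roles with stem roles first, then neck roles, then free roles by increasing distance. Order the types lexicographically, role first. The *level* of a node is its distance from the union of the stems. A node of smaller level always has a smaller type.

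**Lemma 4.** *Put $m=9k-8$. One can give each neck a label in $\{1,\dots,m\}$, shared by its nodes, and each free node a label in $\{1,\dots,2k-1\}$, so that the following hold however the stem nodes are labeled.*

*(L1) Adjacent necks have different labels, and adjacent nodes outside the stems have different types.*

*(L2) Each node $v$ outside the stems has exactly one neighbor $g(v)$ of least type, its guide. The guide has smaller type than $v$. Distinct such nodes of the same type have distinct guides.*

*(L3) If $P$ is secondary with target $T$, no third neck adjacent to $K_P\cup K_T$ has the label of $K_P$ or of $K_T$.*

*Proof.* We first order the necks. For each secondary $P$ with target $T$, draw the following auxiliary arcs:

- an arc $K\to K_T$ for every neck $K\ne K_T$ adjacent to $K_P$;
- an arc $K_P\to K$ for every neck $K\ne K_P$ adjacent to $K_T$.

Every neck node has a neighbor in a stem, so a neck with $j$ nodes is adjacent to at most $j(k-1)$ necks. A primary neck therefore sends at most $2(k-1)$ arcs, and a secondary neck at most $3(k-1)$. Every nonempty family of necks then has a member that meets at most $6(k-1)$ arcs within the family. Remove such members one at a time and reverse the order. In the resulting order, each neck is joined by arcs to at most $6(k-1)$ earlier necks.

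The guide of a node of level 1 is already determined by the roles. Its stem neighbors lie among three consecutive nodes of a single stem, and such nodes have different roles.

Label the necks in the order above, and then the free nodes in order of increasing level. When labeling a neck or free node $K$, avoid:

1. the label of each labeled neighbor of $K$ on the same level;
2. for each neighbor $z$ of $K$ on the next level, the label of the least type among the labeled neighbors of $z$, if there are any;
3. the labels of the labeled nodes that have the same guide as $K$, if $K$ is a free node, or the same guide as $w_P$, if $K=K_P$ is primary;
4. the labels of earlier necks joined to $K$ by an arc, if $K$ is a neck.

Rule 2 is the standard greedy step of conflict-free coloring (cf. [13]). It keeps the least type among the labeled lower-level neighbors of $z$ attained exactly once. Indeed, each new type differs from the current minimum, and the two nodes of a neck have different roles. Thus the guides of each level are determined before that level is labeled, and rule 3 is well defined.

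Rules 1 and 2 together exclude at most $k-1$ labels per node of $K$, and rule 3 excludes at most $k-1$ labels. A neck therefore avoids at most $9(k-1)$ labels, and a free node at most $2(k-1)$. A label is always available.

Rule 1 gives (L1). Rules 2 and 3 give (L2), since the nodes $u_P$ have distinct heads as their guides. Rules 1 and 4 give (L3). ∎

It remains to label the stem nodes.

- The head of $P\ne P_0$ receives the label of $K_P$.
- The second node of a secondary stem with target $T$ receives the label of $K_T$.
- All other stem nodes, including the root, receive label 0.

Counting heads, second nodes, tails, neck nodes and free nodes in turn, the number of types is at most

$$
(2m+1)+(2m+2)+6+4m+3(2k-1)=78k-58\le80k.
$$

There are at most $N^2$ rays, and every step above is greedy, so the construction takes polynomial time.

The root is the only node of its type. Every stem polynomial $p_P$ is irreducible, by Lemma 2(a) applied to the head. The top monomial of $p_P$ lists the types in $P$ with their multiplicities, which gives a second fact.

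**(T)** If $p_P=p_{P'}$ for stems $P\ne P_0$ and $P'$, then both are primary or both are secondary. They have the same rank, parity and neck label. If they are secondary, the necks of their targets also have the same label.

## 4. Proof of Theorem 2

The polynomial $p=p_V$ has degree one in the variable of the root. Suppose it is reducible. Then it has a nonconstant factor $q$ that does not involve the type of the root. We show that $q$ involves no type at all.

Let $\mathcal S$ be the set of stem types, and let $\mathcal S_\sigma$ be the set of those of parity $\sigma$. By (S1), $q^{\mathcal S}$ divides $p^{\mathcal S}=\prod_Pp_P$, so it is a product of stem polynomials. Say that $q$ *contains* the stem $P$ if $p_P$ divides $q^{\mathcal S}$. The restriction $q^{\mathcal S_\sigma}$ keeps exactly the factors of parity $\sigma$. Hence $q$ contains $P$ if and only if $p_P$ divides $q^{\mathcal S_{\sigma(P)}}$. Clearly $q$ does not contain $P_0$.

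**Step 1: a transfer rule.** Suppose $q$ contains $P$. Let $\mathcal S'$ be either $\mathcal S$ or $\mathcal S_{\sigma(P)}$, and let $J$ consist of $\mathcal S'$ together with some neck types.

Since $p_P$ is irreducible and divides $(q^J)^{\mathcal S'}$, it divides $\gamma^{\mathcal S'}$ for some irreducible factor $\gamma$ of $q^J$. By (S1), $\gamma$ divides $p_C$ for some component $C$ of $c^{-1}(J)$. Now $p_C^{\mathcal S'}$ is the product of the polynomials of the stems in $C$. We obtain two conclusions.

- The component $C$ includes a stem $P'$ with $p_{P'}=p_P$.
- If $p_C$ is irreducible, then $\gamma=p_C$, and so $q$ contains every stem in $C$.

**Step 2: $q$ contains no stem.** Otherwise, let $P\ne P_0$ be a stem of largest rank that $q$ contains. Let $\sigma$ be its parity and $\ell$ its neck label. In each of two cases, we choose $J$ so that the component $C$ from Step 1 includes the target of $P'$ and has an irreducible polynomial. Then $q$ contains that target. By (S5) and (T), this contradicts the choice of $P$.

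*Case 1: $P$ is primary.* Let $J$ consist of $\mathcal S$ and the neck types of parity $\sigma$ and label $\ell$. Then $c^{-1}(J)$ consists of all stems and all necks of parity $\sigma$ and label $\ell$. These necks are pairwise nonadjacent by (L1).

By (T), $P'$ is primary with parity $\sigma$ and neck label $\ell$. Let $Q$ be its target, which has parity $1-\sigma$. By (N), the component $C$ consists of $Q$ and the paths $R\cup K_R$, where $R$ runs over the primary stems with target $Q$ and neck label $\ell$.

These paths are pairwise nonadjacent, share no type with $Q$, and touch $Q$ only at their ends $w_R$. The ends all have the same type, so by (L2) they have distinct guides, which lie in $Q$. Lemma 3 therefore applies with $S=Q$.

Consequently every nonconstant factor of $p_C$ has a nonconstant restriction to $\mathcal S_{1-\sigma}$. But $p_C^{\mathcal S_{1-\sigma}}=p_Q$ is irreducible, so $p_C$ is irreducible.

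*Case 2: $P$ is secondary.* Let $\ell'$ be the neck label of its target. By (L1), $\ell'\ne\ell$. Let $J$ consist of $\mathcal S_\sigma$ and the neck types of parity $\sigma$ with label $\ell$ or $\ell'$.

By (T), $P'$ is secondary with parity $\sigma$ and neck label $\ell$. Its target $T$ has parity $\sigma$ and neck label $\ell'$. By (N), each neck in $c^{-1}(J)$ is adjacent to no stem of $c^{-1}(J)$ other than its own. Together with (L3), this gives

$$
C=P'\cup\{u_{P'}\}\cup K_T\cup T.
$$

The type of $u_{P'}$ occurs only once in $C$. Deleting $u_{P'}$ leaves two components, the paths $P'$ and $T\cup K_T$. Both have irreducible polynomials by Lemma 2(a). The two polynomials are distinct, because only the second involves a neck type. By Lemma 2(b), $p_C$ is irreducible.

Both cases are impossible. Hence $q^{\mathcal S}=1$, and $q$ involves no stem type.

**Step 3: $q$ involves no other type.** Let $i$ be the least type that $q$ involves. Put $L=c^{-1}(i)$, let $S$ be the set of nodes of smaller type, and let $J$ be the set of types up to and including $i$. Then $q^J$ is a nonconstant polynomial in $y_i$ alone, and it divides $p_{S\cup L}$.

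By Step 2, $L$ lies outside the stems. By (L1), its components are single nodes. By (L2), these nodes have distinct guides, all in $S$. Lemma 3 says that every nonconstant factor of $p_{S\cup L}$ involves a type of $S$. This contradiction proves Theorem 2. ∎

## 5. Proof of Proposition 3

(a) Take a path with $n\ge3$ nodes and attach $k-2$ leaves to each node, so that $N=n(k-1)$. Suppose that $j\geq 1$ leaves at a node $z$ have type $i$. The vectors $f$ supported on these leaves with $\sum_v a_{zv}f_v=0$ form a space of dimension $j-1$, and each satisfies $\Phi f=\theta_i f$.

These spaces have disjoint supports, and their dimensions sum to at least $n(k-2-N_{\rm s})$. Some $\theta_i$ therefore has geometric multiplicity at least $n(k-2-N_{\rm s})/N_{\rm s}$.

(b) Take $k=4$, so that $N=3n$. Some type $i$ has probability at least $1/N_{\rm s}$. Each path node whose two leaves both have type $i$ contributes an independent eigenvector for $\theta_i$. The expected number of such nodes is at least $n/N_{\rm s}^2$.

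(c) Take a complete binary out-tree and a complete binary in-tree, both of depth $h$, and identify their leaves. Add one link from the sink back to the source $s$. The network is strongly connected and has $N=3\cdot2^h-2$ nodes.

Let $\Phi_0$ be the state matrix without the return link. Ordered by layers, $\Phi_0$ is block triangular with $2h+1$ diagonal blocks, each a diagonal matrix with entries among the $\theta_i$. Hence

$$
\Big(\prod_i(\Phi_0-\theta_iI)\Big)^{2h+1}=0.
$$

Each input vector therefore generates a $\Phi_0$-invariant subspace of dimension at most $(2h+1)N_{\rm s}$.

If $(\Phi,B)$ is controllable, then so is $(\Phi_0,[B,\mathbf e_s])$, because the extra input can reproduce the return link. Thus $N\le(N_{\rm D}+1)(2h+1)N_{\rm s}$, which gives the claim. ∎
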